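# Influence Maximization in Near-Linear Time: A Short Proof for the Unmodified IMM Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a social network with $n$ nodes and $m$ edges, *influence maximization* seeks $k$ seed nodes that start the largest expected cascade. The main theorem of Tang, Shi, and Xiao states that their algorithm *IMM* finds a $(1-1/e-\varepsilon)$-approximation with probability at least $1-1/n^\ell$, in $O((k+\ell)(n+m)\log n/\varepsilon^2)$ expected time. The setting is the triggering model, with each triggering set drawn in time linear in its node's in-degree. Chen found a gap in the published proof, repaired it by altering the algorithm, and asked whether an alteration is necessary.

This paper gives a short proof of the theorem in the same setting, for *IMM* as published and for all $n\ge2$, $1\le k\le n$, $0<\varepsilon<1$, and $\ell>0$. The proof uses one classical concentration bound, which confines a running sum between two straight lines at all times. The approximation guarantee and the running time both follow from it by elementary algebra.

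**Keywords:** influence maximization; sampling; maximal inequality

## 1. INTRODUCTION

Which $k$ members of a social network should receive a product first, if the aim is to maximize its expected spread? Kempe et al. [7] formalized this question as *influence maximization*. Borgs et al. [1] reduced it to a coverage problem on random node sets, now called *reverse reachable (RR) sets*. The number of RR sets needed depends on the unknown optimal spread $OPT$. The *IMM* algorithm of Tang, Shi, and Xiao [12] estimates $OPT$ from a growing sample, and then reuses that sample to choose the seeds.

This reuse makes *IMM* hard to analyze. The proof in [12] has five separate lemmas on tail probabilities, a union bound over iterations, a tail summation for the sample size, and an optional stopping argument for the cost. It also has a gap: Chen [2] observed that it applies a guarantee for a fixed sample size at a size that depends on the sample. His two repairs either regenerate the sample or enlarge it. Both keep the original chain of lemmas, and he left open whether the analysis can be fixed for the original algorithm.

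**Contributions.** We replace that chain with a bound that holds for all sample sizes at once. Under the assumptions of [12], which Section 2 restates, we obtain the following.

1. A single event, of probability at least $1-(2n)^{-\ell}$, forces the unmodified *IMM* to return a $(1-1/e-\varepsilon)$-approximation. This answers Chen's question. (Sections 3.1–3.3)
2. The same concentration bound gives the expected running time. Together, these results prove the main theorem of [12], its Theorem 4. (Sections 3.3–3.4)
3. The approximation proof carries over to other diffusion models that admit an analogue of RR sets. (Section 4)

No lemma of [12] is assumed. The only external result used is Ville's maximal inequality, stated in Section 3.1. The proofs are in the appendix.

## 2. PRELIMINARIES

### 2.1 Problem Definition

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges, and let $d(a)$ be the in-degree of node $a$. In the *triggering model* [7], each node independently draws a subset of its incoming neighbors, called its *triggering set*. A node keeps only the incoming edges from that subset, which yields a random graph $g$. The expected influence $\sigma(S)$ of a set $S\subseteq V$ is the expected number of nodes reachable from $S$ in $g$, including $S$ itself.

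**Problem Statement.** Given $1\le k\le n$, find a size-$k$ set that maximizes $\sigma$. We write $S^\circ$ for an optimal set and $OPT=\sigma(S^\circ)$, so that $1\le OPT\le n$.

As in [12], the triggering set of $a$ can be drawn in $O(1+d(a))$ time, and arithmetic has unit cost. Throughout, $0<\varepsilon<1$, $\ell>0$, and $c=1-1/e$. Logarithms without a subscript are natural.

### 2.2 RR Sets and Greedy Coverage

A *random RR set* $R$ consists of the nodes that can reach a uniformly random root in a fresh copy of $g$. Define its *weight* as $w(R)=\sum_{a\in R}(1+d(a))$, which is at most $n+m$. The next two lemmas are standard, and we include their proofs for completeness.

**LEMMA 1** ([1, 13]). *For every $S\subseteq V$, $\Pr[S\cap R\ne\emptyset]=\sigma(S)/n$. Moreover, $R$ can be generated in $O(w(R))$ time, and $\mathbb E[w(R)]\le(n+m)\,OPT/n$.*

Following Chen [2], we imagine that independent random RR sets $R_1,R_2,\ldots$ are drawn in advance, and that the algorithm reads a prefix of this sequence. Let

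$$C_t(S)=\big|\{s\le t: S\cap R_s\neq\emptyset\}\big|,\qquad W_t=\sum_{s\le t}w(R_s).$$

Given $R_1,\ldots,R_t$, the procedure *NodeSelection* starts from the empty set. It then adds, $k$ times, a new node that increases $C_t$ the most.

**LEMMA 2** (cf. [8]). *NodeSelection returns a size-$k$ set $S$ with $C_t(S)\ge c\cdot C_t(S^\circ)$, in $O(n+W_t)$ time.*

### 2.3 Revisiting *IMM*

*IMM* begins by multiplying $\ell$ by $1+\log2/\log n$. We keep $\ell$ for the input value and record this step by setting $\delta=(2n)^{-\ell}$. The parameters in Equations 5, 6, and 9 of [12] are then

$$\varepsilon'=\sqrt2\,\varepsilon,\qquad \alpha=\sqrt{\log(2/\delta)},\qquad L=\log\Big(2\tbinom nk/\delta\Big),\qquad \beta=\sqrt{cL},$$

$$\lambda^*=\frac{2n(c\alpha+\beta)^2}{\varepsilon^2},\qquad 
\lambda'=\frac{(2+\frac23\varepsilon')\,n}{\varepsilon'^2}\,\log\Big(\tbinom nk\cdot\frac{\log_2n}{\delta}\Big).$$

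Algorithm 1 is Algorithm 3 of [12] with its sampling subroutine written out. Lines 1–8 form the *sampling phase*, and Line 9 is the *node selection phase*.

**Algorithm 1: IMM** $(G,k,\varepsilon,\ell)$

```
1  t = 0;  LB = 1
2  for each integer i with 1 ≤ i ≤ log₂ n − 1, in increasing order:
3      x_i = n / 2^i
4      while t ≤ λ' / x_i:  t = t + 1;  generate R_t
5      S_i = NodeSelection(R_1, ..., R_t)
6      if n · C_t(S_i) / t ≥ (1 + ε') · x_i:
7          LB = n · C_t(S_i) / ((1 + ε') · t);  break
8  while t ≤ λ* / LB:  t = t + 1;  generate R_t
9  return S* = NodeSelection(R_1, ..., R_t)
```

We call Line 6 *test $i$*, and write $\theta$ for the final value of $t$. If any test is run, then $\log_2n\ge2$, and hence

$$\lambda'/n\ \ge\ L/\varepsilon^2\ \ge\ 1/2. \tag{1}$$

Since $\binom nk\le n^k$ and $\log(1/\delta)\le2\ell\log n$, we also have, for every $n\ge2$,

$$\Lambda:=\max\{\lambda^*,\lambda'\}=O\big(n(k+\ell)\log n/\varepsilon^2\big). \tag{2}$$

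## 3. PROPOSED ANALYSIS

We first define an event that controls every prefix of $R_1,R_2,\ldots$. We then examine the two phases of *IMM* on that event, where it no longer matters how the algorithm chooses its prefixes.

### 3.1 A Time-Uniform View of RR Sets

Ville's inequality [14] states that a nonnegative supermartingale with $Z_0=1$ satisfies $\Pr[\sup_tZ_t>y]\le1/y$ for all $y>0$. It gives the following classical line-crossing form of the Chernoff bound (see [5, 6]).

**LEMMA 3.** *Let $X_1,X_2,\ldots$ be i.i.d. variables in $[0,1]$ with mean $p$, let $Y_t=X_1+\cdots+X_t$, and let $0<u<1$. There are random variables $D^+,D^-\ge0$ such that, for all $t$ simultaneously,*

$$(1-u)\,tp-\frac{D^-}{2u}\ \le\ Y_t\ \le\ \frac{tp}{1-u}+\frac{D^+}{2u}.$$

*Each of them satisfies $\Pr[D^\pm>z]\le e^{-z}$ for all $z\ge0$, and hence $\mathbb E[D^\pm]\le1$.*

**Parametrization.** Define

$$u=\frac{\varepsilon\beta}{2c(c\alpha+\beta)},\qquad v=\frac{\varepsilon\alpha}{2(c\alpha+\beta)}.$$

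Up to scaling, this is the division of $\varepsilon$ used in [12]. Substitution gives

$$2c(u+v)=\varepsilon,\qquad \frac{L}{2u}=cu\cdot\frac{\lambda^*}{n},\qquad \frac{\alpha^2}{2v}=v\cdot\frac{\lambda^*}{n}. \tag{3}$$

In particular, $u,v\in(0,1)$, because $2c>1$. Since $L\ge\alpha^2$, we have $\beta\ge c\alpha$, and so

$$u\ \ge\ \frac{\varepsilon}{4c}\ \ge\ \frac{\varepsilon}{2\sqrt2}. \tag{4}$$

Let $\mathcal E$ be the event that, for all $t$ and all size-$k$ sets $S$,

$$\frac{t\,\sigma(S)}n\ \ge\ (1-u)\Big(C_t(S)-\frac L{2u}\Big), \tag{5}$$

$$C_t(S^\circ)\ \ge\ (1-v)\,\frac{t\cdot OPT}n-\frac{\alpha^2}{2v}. \tag{6}$$

By Lemma 1, $C_t(S)$ is a sum of i.i.d. indicators with mean $\sigma(S)/n$. Thus (5) is the upper bound of Lemma 3 when $D^+\le L$. Likewise, (6) is the lower bound, with $v$ in place of $u$, when $D^-\le\alpha^2$. A union bound yields

$$\Pr[\mathcal E]\ \ge\ 1-\tbinom nke^{-L}-e^{-\alpha^2}\ =\ 1-\delta. \tag{7}$$

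### 3.2 Node Selection Phase

The constant $\lambda^*$ was designed for samples of size at least $\lambda^*/OPT$. On $\mathcal E$, a slightly smaller sample is enough, because the right side of (5) carries a factor $1-u$ that absorbs the shortfall.

**LEMMA 4.** *If $\mathcal E$ holds and $\theta\ge(1-u)\lambda^*/OPT$, then $\sigma(S^*)\ge(c-\varepsilon)\,OPT$.*

### 3.3 Sampling Phase

Because of this slack, we do not need $LB\le OPT$. The following weaker bound suffices, and it needs no further probability estimate. A successful test certifies that many RR sets are covered, and (5) turns that count into a bound on $OPT$.

**LEMMA 5.** *If $\mathcal E$ holds, then $OPT\ge(1-u)\,LB$.*

A failed test certifies the opposite: few RR sets are covered, so $OPT$ cannot be much larger than $x_i$. Applying this to the last failed test bounds the amount of sampling.

**LEMMA 6.** *Let $T$ be the sum of the sample sizes $t$ over all calls to NodeSelection. Then $\mathbb E[T]\le96\,\Lambda/OPT+\log_2n$.*

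### 3.4 Putting It Together

Lemmas 4 and 5 give the approximation ratio. For the running time, we combine Lemma 6 with the upper bound of Lemma 3, applied to the weights of the RR sets.

**THEOREM 1.** *Let $n\ge2$, $1\le k\le n$, $0<\varepsilon<1$, and $\ell>0$. Under the triggering model of Section 2.1, IMM returns a $(1-1/e-\varepsilon)$-approximate solution with probability at least $1-(2n)^{-\ell}\ge1-1/n^\ell$. Its expected running time is $O((k+\ell)(n+m)\log n/\varepsilon^2)$.*

The proof works equally well with $\delta=n^{-\ell}$. Thus the initial increase of $\ell$ is not needed for success probability $1-1/n^\ell$.

**Comparison with the Analyses in [12] and [2].** Three things make the proof shorter.

- The two phases share the event $\mathcal E$. There is no union bound over iterations or sample sizes, and no case distinction between $x_i>OPT$ and $x_i\le OPT$.
- One inequality for the last failed test replaces the tail estimate and summation in Lemmas 8 and 9 of [12].
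- The cost bound holds for every prefix. It covers sampling and all repeated greedy calls at once, with no separate stopping-time argument.

We bypass, and do not reprove, the intermediate claims of [12] about $LB$ and the sample size.

## 4. EXTENSIONS

The triggering model enters the analysis only through Lemma 1 and the fact that seeds count as influenced. This gives the following generalization.

**THEOREM 2.** *Let $n,k,\varepsilon,\ell$ be as in Theorem 1. Consider a diffusion model with $\sigma(S)\ge|S|$, and a random set $R\subseteq V$ with $\Pr[S\cap R\neq\emptyset]=\sigma(S)/n$ for every $S$. When run on independent copies of $R$, IMM has the approximation guarantee of Theorem 1. If $R$ can be generated in $O(h\cdot w(R))$ time for some $h\ge1$, the expected running time is $O(h(k+\ell)(n+m)\log n/\varepsilon^2)$.*

One example is the continuous-time model [4]. Edges have independent nonnegative random lengths, and the seeds activate all nodes within a given distance. As in [12], take $R$ to be the set of nodes from which a random root lies within that distance. A backward Dijkstra search examines only the edges entering $R$. If each length can be drawn in constant time, then $h=\log_2n$ suffices, which recovers Theorem 6 of [12].

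## 5. RELATED WORK

The algorithm, its parameters, and the statement of the main theorem are due to Tang, Shi, and Xiao [12], building on [1, 13]. The closest later work is Chen's [2]. His first repair draws a fresh sample for node selection. His second increases $\ell$ to pay for a union bound over all possible values of $\theta$. We adopt his view of the sample as a prefix of a sequence drawn in advance. We know of no earlier complete proof for the unmodified algorithm.

Other methods choose the sample size differently. *TIM* [13] has the same asymptotic guarantees and separates estimation from selection. *OPIM-C* [11] checks its candidate solutions on a second sample. Seddighin [10] and Zhang [15] recently removed the factor $k$ from the running time with new algorithms. For example, Zhang's algorithm takes $O((n+m)\varepsilon^{-3}\log(2n/\delta))$ expected time under independent cascades, for failure probability $\delta$. These results concern other algorithms and do not establish the guarantee for *IMM*.

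Lemma 3 is not new. Its method goes back to Ville [14] and Freedman [5], and Howard et al. [6] develop such bounds systematically. Reading a large count of successes as a certificate of relative accuracy is the idea behind the stopping rule of Dagum et al. [3], which has also been used for influence maximization [9]. Our contribution is to show that one pair of lines fits the published constants of both phases of *IMM*, and that the same lemma controls its cost.

## 6. CONCLUSION

In the setting of [12], *IMM* satisfies its stated approximation and time guarantees without regenerating RR sets or changing any parameter. Once coverage and cost are bounded on all prefixes of the sample, the algorithm's adaptive choices need no further probabilistic analysis.

## APPENDIX

**Proof of Lemma 1.** The set $S$ meets $R$ exactly when the root is reachable from $S$ in $g$. Averaging over the root and $g$ gives the identity. A backward search from the root generates $R$ by drawing the triggering set of each node when it is first reached, which takes $O(w(R))$ time. Finally, $\sigma(\{a\})\le OPT$ by monotonicity, so

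$$\mathbb E[w(R)]=\sum_{a\in V}(1+d(a))\,\frac{\sigma(\{a\})}n\ \le\ (n+m)\,\frac{OPT}n.\qquad\square$$

**Proof of Lemma 2.** Let $S$ be the current set. Adding all $k$ nodes of $S^\circ$ would increase $C_t$ by at least the deficit $C_t(S^\circ)-C_t(S)$. Hence the best single node gains at least $1/k$ of the deficit. After $k$ steps, the deficit is at most $(1-1/k)^kC_t(S^\circ)\le C_t(S^\circ)/e$.

For the time bound, list the RR sets that contain each node. Keep the unchosen nodes in doubly linked buckets, indexed by their number of uncovered RR sets. When an RR set is first covered, move each of its unchosen nodes down one bucket. The index of the highest nonempty bucket starts at most at $t$ and never increases. The total time is $O(n+t+\sum_{s\le t}|R_s|)=O(n+W_t)$. □

**Proof of Lemma 3.** Fix a real $\eta$. By convexity, $e^{\eta X_s}\le1+(e^\eta-1)X_s$, so $\mathbb E[e^{\eta X_s}]\le\exp((e^\eta-1)p)$. Therefore

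$$Z_t=\exp\big(\eta Y_t-(e^\eta-1)\,tp\big)$$

is a nonnegative supermartingale with $Z_0=1$. By Ville's inequality, $D=\sup_{t\ge0}\log Z_t\ge0$ satisfies $\Pr[D>z]\le e^{-z}$. By the definition of $D$,

$$\eta Y_t\le(e^\eta-1)\,tp+D\qquad\text{for all }t.$$

For the upper bound, take $\eta=2u$ and use

$$e^{2u}-1=2u\sum_{j\ge0}\frac{2^ju^j}{(j+1)!}\le\frac{2u}{1-u}.$$

For the lower bound, take $\eta=-2u$ and use $e^{-2u}-1\le-2u(1-u)$. □

**Proof of Lemma 4.** Let $\mu=\theta\cdot OPT/n$, so that $(1-u)\lambda^*/n\le\mu$. Since (5) and (6) hold for all $t$ and $S$, we may use them with $t=\theta$ and $S=S^*$:

$$\begin{aligned}
\frac{\theta\,\sigma(S^*)}n
&\ge(1-u)\Big(c\cdot C_\theta(S^\circ)-\frac L{2u}\Big)&&\text{by (5) and Lemma 2}\\
&\ge c\,(1-u)\Big((1-v)\mu-(u+v)\frac{\lambda^*}n\Big)&&\text{by (6) and (3)}\\
&\ge c\,\big((1-u)(1-v)-(u+v)\big)\,\mu&&\text{as }(1-u)\lambda^*/n\le\mu\\
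&\ge c\,(1-2u-2v)\,\mu\ =\ (c-\varepsilon)\,\mu&&\text{by (3).}
\end{aligned}$$

Multiplying by $n/\theta$ gives the claim. □

**Proof of Lemma 5.** If no test succeeds, then $LB=1\le OPT$. Otherwise, suppose test $i$ succeeds with $t$ RR sets, and let $y=t\cdot LB/n$. Line 7 says that $C_t(S_i)=y+\varepsilon'y$. Since $t\ge\lambda'/x_i$ and $LB\ge x_i$, (1) gives $y\ge L/\varepsilon^2$. Hence $\varepsilon'y\ge\sqrt2L/\varepsilon\ge L/(2u)$ by (4). Now (5) yields

$$\frac{t\cdot OPT}n\ \ge\ \frac{t\,\sigma(S_i)}n\ \ge\ (1-u)\,y\ =\ (1-u)\,\frac{t\cdot LB}n.\qquad\square$$

**Proof of Lemma 6.** Lemma 3 with parameter $1/2$ gives a variable $D_1\ge0$ with $\mathbb E[D_1]\le1$ such that $C_t(S^\circ)\ge t\cdot OPT/(2n)-D_1$ for all $t$. If test $i$ fails with $t$ RR sets, then by Lemma 2,

$$\frac{OPT}2-\frac nt\,D_1\ \le\ \frac{n\,C_t(S_i)}{c\,t}\ <\ \frac{1+\varepsilon'}c\,x_i\ <\ 4x_i.$$

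Here $n/t\le nx_i/\lambda'\le2x_i$ by (1). Let $j$ be the number of failed tests, and put $x_0=n$. Then

$$OPT\le(8+4D_1)\,x_j,$$

by the preceding inequality if $j\ge1$, and trivially if $j=0$. Thus $\mathbb E[1/x_j]\le12/OPT$.

Next, $LB\ge x_j/4$. Indeed, either test $j+1$ succeeds and $LB\ge x_j/2$, or $j+1>\log_2n-1$, in which case $x_j<4$ and $LB=1$.

There are at most $\log_2n$ calls to *NodeSelection*. The call in iteration $i\le j+1$ uses at most $\lambda'/x_i+1$ sets, and $\sum_{i=1}^{j+1}\lambda'/x_i\le4\Lambda/x_j$. The final call uses at most $\max\{\lambda'/x_{j+1},\lambda^*/LB\}+1\le4\Lambda/x_j+1$ sets. So $T\le8\Lambda/x_j+\log_2n$, and taking expectations completes the proof. □

**Proof of Theorem 1.** On $\mathcal E$, Line 8 and Lemma 5 give $\theta\ge\lambda^*/LB\ge(1-u)\lambda^*/OPT$. Lemma 4 then gives $\sigma(S^*)\ge(1-1/e-\varepsilon)\,OPT$. By (7), this happens with probability at least $1-(2n)^{-\ell}$.

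For the running time, apply Lemma 3 with parameter $1/2$ to $X_s=w(R_s)/(n+m)$. By Lemma 1, these variables have mean at most $OPT/n$. We obtain $D_2\ge0$ with $\mathbb E[D_2]\le1$ such that

$$W_t\le(n+m)\,(2t\cdot OPT/n+D_2)\qquad\text{for all }t.$$

A call to *NodeSelection* on $t$ sets costs $O(n+W_t)$. Generating all RR sets costs $O(W_\theta)$, which we charge to the final call. Summing over at most $\log_2n$ calls, the running time is

$$O\Big((n+m)\big(T\cdot OPT/n+(1+D_2)\log n\big)\Big).$$

By Lemma 6 and $OPT\le n$, its expectation is $O\big((n+m)(\Lambda/n+\log n)\big)$. By (2), this is $O((k+\ell)(n+m)\log n/\varepsilon^2)$. □

**Proof of Theorem 2.** The hypotheses imply that $\sigma$ is monotone, that $1\le OPT\le n$, and that $R$ is almost surely nonempty. The bound on $\mathbb E[w(R)]$ in Lemma 1 uses only the assumed identity and monotonicity. All later proofs therefore apply unchanged, except that generating the sample costs $O(hW_\theta)$. □
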